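# Optimal Memory–Regret Trade-offs for Predicting Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much memory an online learner needs to predict as well as the best linear dynamical system in hindsight. The data are arbitrary bounded sequences, the loss is the squared error, and the competing systems may be marginally stable with arbitrary complex eigenvalues. We answer the question up to logarithmic factors, jointly in the horizon $T$, the system order $d$ and the number $S$ of stored bits.

For randomized learners facing an oblivious adversary, the minimax regret is $\widetilde\Theta(d\sqrt{T/S})$, from memory nearly linear in $d$ up to $S=T$. For deterministic learners it is $\widetilde\Theta(dT/S)$. Both rates are attained in polynomial time. Thus $\widetilde O(d)$ bits suffice for regret $\widetilde O(\sqrt{dT})$, but only with randomization. Polylogarithmic regret requires nearly linear memory even against systems with two states.

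The upper bounds rest on a decomposition theorem. Whenever a predictor is outperformed by a system of order $d$, its regret can be attributed to a few banks of damped oscillators of total size $\widetilde O(d)$. A randomized search finds useful banks while running only a few of them at a time.

## 1 Introduction

Sequence prediction is a basic task in control and machine learning, and linear state-space models are a standard tool for it. One reason is that they summarize a long history in a small state. A linear predictor of order $d$ has the form

$$
x_{t+1}=Ax_t+Bu_t,\qquad g_t=Cx_t+Du_t, \tag{1}
$$

where $x_t\in\mathbb R^d$ is the state, $u_t\in[-1,1]^p$ is the input, and $g_t\in\mathbb R$ is the prediction of an output $y_t\in[-1,1]$. Since $y_{t-1}$ may be a coordinate of $u_t$, this form includes steady-state Kalman filters and ARMA predictors.

*The goal of online prediction is to match the loss of the best predictor (1) without knowing its parameters.* In round $t$ the learner sees $u_t$, predicts $\hat y_t$, and then sees $y_t$. We make no generative assumption on the data. The benchmark is the class $\mathcal L(d,M)$ of systems with

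$$
\|B\|,\ \|C\|,\ \|D\|,\ \|x_1\|\le M,\qquad \|A^s\|\le M\quad(0\le s\le T).
$$

Our bounds depend on $M$ only through $\log M$. In particular, the eigenvalues of $A$ may lie anywhere on the unit circle.

Running (1) takes $d$ numbers of memory. Learning it may take far more, because a weak oscillation of unknown frequency becomes visible only over a long stretch of data. We determine how much more.

**Performance criteria for online prediction:** We track three quantities.

- **Regret:** the excess loss $\sum_{t\le T}(y_t-\hat y_t)^2-\inf_{\mathcal L(d,M)}\sum_{t\le T}(y_t-g_t)^2$. For a randomized learner, the data are fixed before its coins are drawn, and we take the expectation over the coins.
- **Memory:** the number $S$ of bits carried from one round to the next. The learner has a state $\sigma_t\in\{0,1\}^S$. Its prediction is a function of $(t,\sigma_t,u_t)$, and its next state is a function of $(t,\sigma_t,u_t,y_t)$. A randomized learner may also use coins.
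- **Running time:** the computation spent in a round. Our algorithms take time polynomial in $S$ and store any coins that they reuse. Our lower bounds allow unlimited computation and free access to all coins.

**Algorithms: scanning and replay.** Both of our learners improve a prediction in layers. Each layer regresses the current residual on the states of fixed damped oscillators. The randomized learner *scans*: it tries random groups of oscillators and retains those that keep helping. The deterministic learner *replays*: it stores a recent block of data and tries every group on it.

## 2 Contributions

We give upper and lower bounds that match, up to logarithmic factors, in each of $d$, $T$ and $S$.

• **Randomized learners** (Sec. 4): We achieve regret $\widetilde O(d\sqrt{T/S})$ once $S$ exceeds $d$ by a polylogarithmic factor. Every learner with $S\ge d$ has regret $\Omega(d\sqrt{T/S})$, and every learner with $S\le d/4$ has linear regret. The lower bounds use only orthogonal systems without inputs.

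• **Deterministic learners** (Sec. 5): The optimal regret is $\widetilde\Theta(dT/S)$. At fixed order, regret $\widetilde O(\sqrt T)$ therefore needs $\widetilde\Omega(\sqrt T)$ bits without randomization and only polylogarithmically many with it. The lower bound applies to any recurrent network with fixed weights and a finite-precision state.

• **A certificate for regret** (Sec. 6): We construct a fixed dictionary of regression problems such that a predictor which none of them improves is nearly optimal in $\mathcal L(d,M)$. This reduces a nonconvex comparison to small tests that can be run separately.

### 2.1 Prior Art

Spectral filtering [8] gives $\widetilde O(\sqrt T)$ regret for symmetric transition matrices. Ref. [7] treats complex eigenvalues, with an additional term proportional to the total energy of the perturbations. That term is linear in $T$ under persistent noise. Refs. [6, 22] obtain polylogarithmic regret against the Kalman filter under stochastic noise, with bounds that depend on how quickly the filter forgets. Ref. [18] removes this dependence when the filter has real eigenvalues.

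More recently, Ref. [14] proves polylogarithmic regret against stabilizing Luenberger predictors under nonstochastic disturbances. Ref. [11] obtains polylogarithmic error for noiseless systems whose spectrum avoids a wedge. Closest to our question, Ref. [17] gives a memory-efficient predictor for outputs generated by a linear system, with sublinear regret and a number of learned parameters that does not depend on the full hidden dimension. To our knowledge, the optimal relation between memory and regret was not known, even for $d=2$.

Memory constraints have been studied in universal prediction [12] and in prediction with expert advice [15, 16, 21, 24]. With $N$ experts and an oblivious adversary, the optimal regret is $\widetilde\Theta(\sqrt{NT/S})$ [15, 21]. This does not resolve our problem: a cover of $\mathcal L(d,M)$ is exponentially large in $d$, and each expert has a state of its own. Ref. [20] shows that a short window suffices, statistically, to predict hidden Markov models. Our deterministic upper bound has the same inverse dependence on the window length.

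We borrow several techniques. Reproducing filters come from [9], and Lemma 1 uses the construction of [13, Prop. 2.1]. Stacking online learners follows online boosting [3]. Sampling candidates and evicting them by comparing ages and records appears in [15, 16] and is related to sample-and-hold [5]. We compress Gram matrices by their displacement structure [10]. The randomized lower bound is a Fourier-domain version of the hide-and-seek problem of [19], analyzed by a one-coordinate change of measure in the style of [1].

Section 3 defines the building blocks. Sections 4 and 5 state the trade-offs, and Section 6 states the decomposition theorem. All proofs are in the appendices.

## 3 Problem Setup and Algorithms

We assume $T\ge2$ and $d\le T$, and we treat the number of input channels $p$ as fixed. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $p$. A tilde also hides powers of $\log(MT)$, which we have not optimized. Table 1 compares the guarantees.

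**Table 1.** Polynomial-time prediction of marginally stable systems. Only the dependence on $T$ is shown for earlier work.

| Paper | Setting | Memory | Regret | Lower bound for $S$ bits |
|---|---|---|---|---|
| [8] | symmetric $A$ | unconstrained | $\widetilde O(\sqrt T)$ | – |
| [7] | diagonalizable $A$ | unconstrained | $\widetilde O(\sqrt T)+O(\text{noise energy})$ | – |
| [11] | noiseless, spectrum avoids a wedge | short window | $O(\log^2T)$ | – |
| This work, deterministic | $\mathcal L(d,M)$ | $S$ bits | $\widetilde O(dT/S)$ | $\Omega(dT/S)$ |
| This work, randomized | $\mathcal L(d,M)$ | $S$ bits | $\widetilde O(d\sqrt{T/S})$ | $\Omega(d\sqrt{T/S})$ |

Let $L$ be the least power of two above $c_0\log(MT)$, for a large constant $c_0$, and let $\varepsilon=2^{-L}$. Our algorithms round data and predictions to multiples of $\varepsilon$. Rounding the data changes the regret by at most $1$, so the upper-bound proofs assume that the data are already rounded.

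**Blocks and banks:** Fix a power of two $n\le T$. For a power of two $\ell\le n$, a *block of length $\ell$* is a nonempty set $(b\ell,(b+1)\ell]\cap\{1,\dots,T\}$ with $b$ an integer. The last block keeps its nominal length even if it is cut short.

An *arc of level $j$* is an interval $I=[b2^{-j},(b+1)2^{-j})$ of $\mathbb R/\mathbb Z$. We write $3I$ for the union of $I$ and the adjacent arcs of that level. A *bank* is a pair $\beta=(I,w)$, where the *width* $w=w(\beta)$ is a power of two and $Q:=2^jw\le128Ln$. Its poles are

$$
a_\theta=2^{-L/Q}e^{-2\pi i\theta},\qquad \theta\in 3I,\quad Q\theta\in\mathbb Z .
$$

A bank has at most $3w$ poles, and the number of banks of width $w$ is $N_w\le256Ln/w$.

**Layers:** A layer receives a baseline prediction $f_t\in[-1,1]$ before $y_t$ is revealed. On a block $\tau$ starting at $t_0$, put $z_t=(u_t,f_t,\mathbf 1[t=t_0])$. The features of a bank are

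$$
\xi_{a,t}=a\,\xi_{a,t-1}+z_t,\qquad \xi_{a,t_0-1}=0, \tag{2}
$$

for each of its poles $a$. Let $\xi_t$ be their concatenation. The bank predicts the residual $r_t=y_t-f_t$ by the Vovk–Azoury–Warmuth rule [2, 23]:

$$
\hat r_t=b_{t-1}^*\Gamma_t^{-1}\xi_t,\qquad
\Gamma_t=\varepsilon^2\mathrm{Id}+\sum_{s=t_0}^{t}\xi_s\xi_s^*,\qquad
b_t=\sum_{s=t_0}^{t}r_s\xi_s. \tag{3}
$$

Its *candidate* is $f_t+\operatorname{Re}\hat r_t$, clipped to $[-1,1]$ and rounded. The bank *wins* $\tau$ if its candidate's loss on $\tau$ is below that of $f$ by at least $12L+w(\beta)$. Whether a bank wins is determined by $u,y,f$, whether or not the bank is actually run.

In each block the layer runs a list of *active* banks. It outputs the exponentially weighted average of $f_t$ and their candidates, with learning rate $1/8$. The baseline has prior weight $1-\varepsilon$, and the candidates share the remaining weight equally. All regressions and weights restart with each block.

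## 4 Randomized Prediction with Limited Memory

### 4.1 Regret guarantees for scanning

Let $\Delta=c_1dL^5$, with the constant $c_1$ from Theorem 5. Algorithm 1 chooses the active banks.

> **Algorithm 1: Layered prediction with random scanning**
>
> **Require:** maximal block length $n$, number of probes $\kappa$, number of layers $\Lambda$.
>
> **Initialization.** Independently for each layer $i$, draw $\ell_i$ uniformly from $\{1,2,4,\dots,n\}$. Independently set $w_i=w$ with probability $1/(2w)$ for each power of two $2\le w\le\min(\Delta,128Ln)$, and set $w_i=1$ otherwise. If $\sum_iw_i>2\Lambda L$, predict $0$ forever. Each layer starts with an empty list of *residents*.
>
> **Prediction.** Set $f^0_t=0$. Layer $i$ uses baseline $f^{i-1}_t$ and blocks of length $\ell_i$ to produce $f^i_t$. Predict $f^\Lambda_t$.
>
> **At the start of a block of layer $i$.** Draw $\kappa$ *probes* independently and uniformly from the banks of width $w_i$. Activate the probes and the residents.
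>
> **At the end of the block.**
> 1. Add $1$ to the counter of each resident that won.
> 2. If some probe won, admit the first such probe as a new resident with counter $1$. Duplicates are allowed.
> 3. Simultaneously remove every resident whose counter is less than twice that of some younger resident.

**Theorem 1.** *There is a constant $c$, depending only on $p$, with the following property. If $c\,d\log^{13}(MT)\le S\le T$, then Algorithm 1 with suitable parameters uses at most $S$ bits and $\mathrm{poly}(S)$ time per round. On every data sequence its expected regret is*

$$
O\!\left(d\sqrt{T/S}\;\log^{18}(MT)\right).
$$

The rate balances two costs. Restarting the regressions every $n$ rounds costs $\widetilde O(dT/n)$, and finding useful banks costs $\widetilde O(dn/S)$. The two agree at $n\approx\sqrt{TS}$.

### 4.2 Lower bounds and the cost of searching for frequencies

The search cost cannot be avoided.

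**Theorem 2.** *Let $2\le d\le T/100$ and $M\ge\sqrt d$. For every randomized learner with $S\ge d$ bits, there is a sequence with $u\equiv0$ on which its expected regret is at least*

$$
\frac{\lfloor d/2\rfloor}{50}\left\lceil\frac1{60}\sqrt{\frac TS}\right\rceil .
$$

*If $S\le d/4$, the lower bound is $T/4$. In both cases the competing system has an orthogonal matrix $A$.*

For intuition, consider an oscillation of amplitude $n^{-1/2}$ at one of $n$ frequencies. Testing one frequency takes about $n$ rounds. A learner that tests $S$ at a time needs $n^2/S$ rounds and loses $1/n$ in each. Setting $n^2/S=T$ gives $\sqrt{T/S}$ per oscillation. The theorem shows that no other use of memory does better.

## 5 Tight Bounds for Deterministic Learners

A deterministic learner can store the current block and activate every bank.

**Theorem 3.** *For $1\le S\le T$, there is a deterministic learner with $S$ bits and $\mathrm{poly}(S)$ time per round whose regret is $O\big((dT/S)\log^8(MT)\big)$ on every sequence.*

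This learner discards everything between blocks. The next theorem shows that it is nevertheless optimal up to logarithmic factors.

**Theorem 4.** *Let $2\le d\le T/100$ and $M\ge\sqrt d$. For every deterministic learner with $S\ge d$ bits, there is a sequence with $u\equiv0$ on which its regret is $\Omega(dT/S)$. The competing system has an orthogonal matrix $A$.*

On a block much longer than $S$, many output sequences lead to the same memory state. The adversary chooses among them to plant the same weak oscillations in every block, without changing the learner's state at the block boundaries.

## 6 Certifying Regret with a Few Banks

Fix a system in $\mathcal L(d,M)$ with predictions $g$. For a baseline $f$, write

$$
R(f;\tau)=\sum_{t\in\tau}\big[(y_t-f_t)^2-(y_t-g_t)^2\big].
$$

A *$\beta$-sequence* on a block is a sequence $v^*\xi_t$ with $\|v\|\le2^L$, where $\xi_t$ are the features (2) of $\beta$ on that block.

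**Theorem 5.** *There is a set $\mathcal A$ of banks, determined by $A$, $n$ and $L$, with $\sum_{\beta\in\mathcal A}w(\beta)\le\Delta=c_1dL^5$ and the following property. For all data and every $f\in[-1,1]^T$, there are sequences $e^\beta\in\mathbb C^T$, $\beta\in\mathcal A$, such that:*

**(a)** *On every block of length at most $n$, $e^\beta$ is a $\beta$-sequence.*

**(b)** *Put $\gamma_\beta(\tau)=\sum_{t\in\tau}\big(r_t^2-|r_t-e^\beta_t|^2\big)$. On every block $\tau$ of length $n$,*

$$
\sum_{\beta\in\mathcal A}\gamma_\beta(\tau)\ \ge\ \frac{R(f;\tau)}{L}-\frac1T .
$$

Splitting the system into its modes would not prove this, because individual modes can be large and cancel. We instead apply a causal partition of unity to the difference $g-f$. The energy of the pieces is then controlled by that of $g-f$, for any input. This is why the baseline appears among the signals in (2).

## 7 Future directions

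We determined how regret against linear dynamical systems depends on memory, with and without randomization. Several questions remain. Our logarithmic factors are large, and we have not determined the dependence on the number of input channels. For a randomized learner whose predictions are seen by an adaptive adversary, our results place the regret between the two rates. Finally, it would be useful to extend the trade-off to unbounded outputs and to online control.

## Appendix A. Proof of the Decomposition into Banks (Thm. 5)

In Appendices A and B, "poly" denotes a fixed polynomial in $M,T,L$ whose degree and coefficients depend only on $p$. A quantity is *negligible* if its magnitude is at most $2^{-L/2}\,\mathrm{poly}$. We choose $c_0$ last, so that each negligible quantity below is at most $1/T$.

We identify $\theta\in\mathbb R/\mathbb Z$ with $\zeta=e^{2\pi i\theta}$, and write $\|F\|_\infty$ for the maximum on the circle. A Laurent polynomial $F=\sum_sF_s\zeta^s$ has *degree at most $m$* if $F_s=0$ for $|s|>m$. It is *causal* if $F_s=0$ for $s<0$. For degree at most $m$, the maximum principle gives

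$$
|F(\zeta)|\le|\zeta|^m\|F\|_\infty\qquad(|\zeta|\ge1). \tag{4}
$$

Let $J$ be the least $j\ge1$ with $2L2^j>n$. Then $2^J\le2n$ and $64J\le L$.

### A.1 Frequencies with long memory

**Lemma 1.** *There are sets $E_1\supseteq\dots\supseteq E_J=\emptyset$, determined by $A,n,L$, such that $E_j$ meets at most $51d$ arcs of level $j$ and the following holds. Let $H=\sum_{s=0}^{2n}h_s\zeta^s$ have vector coefficients of norm at most poly. Suppose $(h_s)_{s\ge1}$ obeys the recurrence given by the characteristic polynomial of $A$. Then for $1\le j\le J$,*

$$
H=H_j+H_j'+H_j'',
$$

*where $H_j$ has degree at most $2L2^j$, $H_j'$ is negligible outside $E_j$, and $H_j''$ has only exponents $\ge n$. Also $\|H_j\|_\infty,\|H_j'\|_\infty\le\mathrm{poly}$.*

*Proof.* For $j=J$, let $H_J$ be the part of $H$ with exponents below $n$, and let $H_J'=0$.

Now let $j<J$ and $N=2^j$. The length-$N$ windows of scalar solutions of the recurrence form a space of dimension at most $d$. Let $\Pi$ be the orthogonal projector onto it. Following [13], put

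$$
\varphi_j(\zeta)=\frac1N\sum_{a,b=0}^{N-1}\Pi_{ab}\,\zeta^{a-b}.
$$

On the circle this is the quadratic form of $\Pi$ at a unit vector, so $0\le\varphi_j\le1$. Its mean is $\operatorname{tr}\Pi/N\le d/N$.

Let $E_j=\{\theta:\varphi_i>1/2\text{ for all }1\le i\le j\}$. Bernstein's inequality, applied to $\varphi_j-1/2$, gives $|d\varphi_j/d\theta|\le\pi N$. A level-$j$ arc that meets $E_j$ therefore contains an interval of length $1/(4\pi N)$ on which $\varphi_j\ge1/4$. There are at most $16\pi d\le51d$ such arcs.

Suppose $F_s=h_s$ for $s_1\le s\le s_2$, where $s_1\ge1$. Since $\Pi$ fixes each window of $h$, for $s_1+N-1\le s\le s_2-N+1$ we have

$$
(\varphi_jF)_s=\frac1N\sum_a\sum_b\Pi_{ab}h_{s-a+b}=h_s .
$$

The product $\Phi_j=\prod_{i=1}^j\varphi_i^L$ has degree less than $2L2^j\le n$. Applying the last identity to each factor shows that the coefficients of $(1-\Phi_j)H$ vanish for $2L2^j\le s\le n$.

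Let $H_j'=\Phi_jH$. Split $(1-\Phi_j)H$ into $H_j$, with exponents below $n$, and the remainder $H_j''$. Outside $E_j$ we have $\Phi_j\le\varepsilon$. Finally, $H_j$ has at most $2n$ coefficients, each of norm at most $\|H\|_\infty$. ∎

### A.2 Cutoffs and notches

**Lemma 2.** *For the arcs $I$ of level $j$, there are Laurent polynomials $\chi_I$ of degree at most $L2^j$ that are nonnegative on the circle and sum to $1$. They satisfy $|\chi_I(\rho e^{2\pi i\theta})|\le\varepsilon\rho^{L2^j}$ for $\theta\notin3I$ and $\rho\ge1$.*

*Proof.* With $N=2^j$, put

$$
F(\zeta)=\zeta^{1-N}\left(\frac{\zeta^N-1}{N(\zeta-1)}\right)^2,\qquad
\chi_I(\zeta)=\frac{\int_IF(\zeta e^{-2\pi i\theta'})^L\,d\theta'}{\int_0^1F(e^{2\pi i\theta'})^L\,d\theta'} .
$$

Since $F\ge0$ on the circle, only the last claim needs proof. Each coefficient of $F^L$ is at most its mean in modulus, and $F(1)=1$. Hence the denominator is at least $1/(2LN)$.

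Let $\zeta=\rho e^{2\pi i\theta}$ with $\theta$ at distance at least $1/N$ from $\mathbb Z$. Then $|\zeta-1|^2\ge4\rho\sin^2\pi\theta\ge16\rho/N^2$, so $|F(\zeta)|\le\rho^N/4$. Outside $3I$ this gives $|\chi_I|\le2L4^{-L}\rho^{LN}\le\varepsilon\rho^{LN}$. ∎

**Lemma 3.** *Let $E$ be a union of $b$ arcs of level $\nu\ge j$, where $18L^2b\le2^{\nu-j}$. There is a polynomial $q$ of degree at most $6L2^\nu$ such that $q-1$ has only exponents $\ge2L2^j$, $\|q\|_\infty\le3$, and $|q|\le3\varepsilon$ on $E$. If $b=0$, one can take $q=1$.*

*Proof.* Suppose $b\ge1$. Put $m=2L2^j$ and $N=2^\nu/m$, an integer with $N\ge9Lb$. The set $mE$ modulo $1$ is a union of at most $b$ intervals of length $1/N$. Extend each by $1/N$ on both sides. Let $\psi$ be the convolution of the indicator of their union with the Fejér kernel of degree $N-1$.

That kernel is at most $1/(4N\theta^2)$ for $|\theta|\le1/2$, so at least half of its mass lies in $[-1/N,1/N]$. Thus $0\le\psi\le1$, $\psi\ge1/2$ on $mE$, and $\int\psi\le3b/N\le1/(3L)$.

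By the Fejér–Riesz theorem, $1-\psi/2=|o|^2$ on the circle, for a polynomial $o$ of degree below $N$ with no zeros in the closed unit disc. The mean value property gives

$$
\log|o(0)|^2=\int\log(1-\psi/2)\ge-\int\psi\ge-\frac1{3L}.
$$

Take $q(\zeta)=(o(\zeta^m)/o(0))^{6L}$. Then $|q|\le e$ on the circle, and $|q|\le e(3/4)^{3L}\le3\varepsilon$ on $E$. ∎

### A.3 A causal partition of unity

**Lemma 4.** *For each arc $I$ of level $j<J$, there are a Laurent polynomial $U_I$ and an integer $\nu^*(I)\in[j+1,J]$ such that the filters $k_I=\chi_IU_I$ satisfy:*

1. *Each $k_I$ is causal, $\|U_I\|_\infty\le8$, and $\sum_Ik_I-1$ is negligible on the circle.*
2. *$U_I$ has degree at most $7L2^{\nu^*(I)}$, and $k_I$ is negligible on $E_{\nu^*(I)}$.*
3. *$\sum_{I:U_I\ne0}2^{\nu^*(I)}|I|\lesssim dL^4$.*

*Proof.* **Notches.** Let $I$ have level $1\le j\le J$. For $j\le\nu\le J$, let $b_I(\nu)$ count the level-$\nu$ arcs in $3I$ that meet $E_\nu$. Let $\nu(I)$ be the least $\nu\ge j$ with $18L^2b_I(\nu)\le2^{\nu-j}$. It exists because $E_J$ is empty. Lemma 3 gives a polynomial $q_I$ that is negligible on $E_{\nu(I)}\cap3I$.

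Call $I$ *marked* if $\nu(I)>j$. An unmarked arc has $b_I(j)=0$ and $q_I=1$. We declare the level-$0$ arc marked, with $q_I=0$ and $\nu(I)=1$.

For a marked arc of level $j\ge1$, minimality gives $2^{\nu(I)-j}<36L^2b_I(\nu(I)-1)$. For each pair $j\le\nu$, the sum of $b_I(\nu)$ over level-$j$ arcs is at most $153d$. Summing over $j$ and $\nu$ yields

$$
\sum_{I\text{ marked}}2^{\nu(I)}|I|\lesssim dL^2J^2\le dL^4. \tag{5}
$$

**The filters.** Let $I$ have level $j<J$. Its *neighbors* are the arcs $I'$ of level $j$ or $j+1$ with $3I'\cap3I\neq\emptyset$. Let $\nu^*(I)$ be the largest value of $\nu$ among them, and put

$$
U_I=\sum_{\substack{I'\text{ neighbor}\\ \text{of level }j+1}}\chi_{I'}(q_{I'}-1)-\sum_{\substack{I'\text{ neighbor}\\ \text{of level }j}}\chi_{I'}(q_{I'}-1).
$$

The bounds on the size and degree of $U_I$ follow from Lemmas 2 and 3. For $j\ge1$, every exponent of $U_I$ is at least $L2^j$, so $k_I$ is causal. For $j=0$, $U_I$ is causal and $\chi_I=1$.

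Let $P_j$ be the sum of $\chi_Iq_I$ over level $j$. Then $P_0=0$ and $P_J=1$. On $3I$, the cutoffs of non-neighbors are negligible, so $U_I$ differs negligibly from $P_{j+1}-P_j$. Outside $3I$, $\chi_I$ is negligible. Hence $\sum_Ik_I$ differs negligibly from $\sum_{j<J}(P_{j+1}-P_j)=1$. This proves item 1.

For item 2 it remains to consider $\theta\in3I\cap E_{\nu^*(I)}$. Let $I'$ have level $j$ or $j+1$. If $\theta\notin3I'$, then $\chi_{I'}$ is negligible at $\theta$. Otherwise $I'$ is a neighbor and $\theta\in E_{\nu(I')}\cap3I'$, so $q_{I'}$ is negligible there. Thus $P_j$, $P_{j+1}$ and $U_I$ are negligible at $\theta$.

If $U_I\ne0$, then $I$ has a marked neighbor. Marked neighbors have $\nu\ge j+1$ and unmarked ones have $\nu\le j+1$, so a marked neighbor attains $\nu^*(I)$. Each arc is a neighbor of $O(1)$ arcs. Item 3 now follows from (5). ∎

### A.4 Completing the proof

To each $I$ with $U_I\neq0$, assign the bank $\beta=(I,Q|I|)$ with $Q=64L2^{\nu^*(I)}\le128Ln$. These banks are distinct, and they form $\mathcal A$. Their total width is $O(dL^5)$ by Lemma 4.

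Fix a block $\tau$ of length $n$ starting at $t_0$. Let $e=g-f$ on $\tau$ and $e=0$ elsewhere. On $\tau$ we have $e_t=\sum_{s=0}^{t-t_0}h_sz_{t-s}$, where

$$
h_0=(D,\,-1,\,Cx_{t_0}),\qquad h_s=(CA^{s-1}B,\,0,\,CA^sx_{t_0})\quad(s\ge1).
$$

These coefficients are bounded by poly for $s\le2n$, and Lemma 1 applies by the Cayley–Hamilton theorem. Since $k_I$ is causal,

$$
(k_I*e)_t=\sum_{s=0}^{t-t_0}(k_IH)_s\,z_{t-s}\qquad(t\in\tau). \tag{6}
$$

Write $\nu=\nu^*(I)$ and $G=k_IH_\nu$. The term $k_IH''_\nu$ has only exponents $\ge n$. The term $k_IH'_\nu$ is negligible on the whole circle, by Lemmas 1 and 4. Thus $(k_IH)_s-G_s$ is negligible for $0\le s<n$.

We now expand $G$ in the poles of $\beta$. Its degree is at most $10Q/64$. Put $\rho=2^{L/Q}$ and $c_\theta=G(\rho e^{2\pi i\theta})/Q$ at the $Q$ points $\theta$ with $Q\theta\in\mathbb Z$. Discrete Fourier inversion gives, for $s\ge0$,

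$$
\sum_\theta c_\theta\,(\rho^{-1}e^{-2\pi i\theta})^s=\sum_{s'\equiv s\ (\mathrm{mod}\ Q)}\rho^{s'-s}G_{s'} .
$$

A nonzero term with $s'\ne s$ has $s'\le s-Q$, and so carries a factor of at most $\rho^{-Q}=\varepsilon$. The right side therefore differs negligibly from $G_s$.

By (4), every $c_\theta$ has norm at most $2^{10L/64}\,\mathrm{poly}$. For $\theta\notin3I$, apply Lemma 2 to $\chi_I$ and (4) to $U_IH_\nu$. This gives $\|c_\theta\|\le\varepsilon2^{10L/64}\,\mathrm{poly}$, which is negligible. So on $\tau$ the sequence

$$
e^\beta_t:=\frac1L\sum_{\theta\in3I}c_\theta\,\xi_{a_\theta,t}
$$

differs negligibly from $(k_I*e)_t/L$, by (6). We define $e^\beta$ in this way on every block of length $n$.

**Part (a).** Consider a sub-block starting at $t_1$. Each coordinate of $\xi_{a,t}$ differs from its restarted version by a multiple of $a^{t-t_1}$, with coefficient at most $n+1$ in modulus. The sequence $a^{t-t_1}$ is itself the last coordinate of the restarted feature. So $e^\beta$ is a combination of restarted features, with coefficient norm at most $2^{10L/64}\,\mathrm{poly}\le2^L$.

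**Part (b).** On the circle, $\sum_I|k_I|^2\le64J\le L$. Parseval's identity gives $\sum_I\|k_I*e\|^2\le L\|e\|^2$. Also, $\sum_Ik_I*e$ differs negligibly from $e$. Taking inner products over $\tau$, up to a negligible error,

$$
\sum_\beta\gamma_\beta(\tau)=\sum_I\left(\frac2L\operatorname{Re}\langle r,k_I*e\rangle-\frac{\|k_I*e\|^2}{L^2}\right)\ge\frac{2\langle r,e\rangle-\|e\|^2}{L}=\frac{R(f;\tau)}L .\qquad∎
$$

## Appendix B. Guarantees for One Layer and Proof of the Deterministic Upper Bound (Thm. 3)

**Lemma 5.** *There is $\lambda=O(L)$, with $\lambda>4$, such that the following hold on every block $\tau$.*

1. *If $\gamma_\beta(\tau)\ge\lambda w(\beta)$, then $\beta$ wins $\tau$.*
2. *The loss of a layer exceeds that of its baseline by at most $1/T$. If an active bank $\beta$ wins, the layer's loss is below the baseline's by at least $w(\beta)$.*
3. *An active bank of width $w$ can be run with $O(wL)$ bits and time polynomial in $wL$ per round.*

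*Proof.* **Item 1.** We recall the standard analysis [2, 23] in complex form. Put $\Psi_t=b_t^*\Gamma_t^{-1}b_t$, so that

$$
\Psi_t=\max_v\Big\{\sum_{s=t_0}^t\big(r_s^2-|r_s-v^*\xi_s|^2\big)-\varepsilon^2\|v\|^2\Big\}.
$$

The Sherman–Morrison formula gives $\Gamma_{t-1}^{-1}-\Gamma_t^{-1}\succeq\Gamma_t^{-1}\xi_t\xi_t^*\Gamma_t^{-1}$. Since $|r_t|\le2$,

$$
\Psi_t-\Psi_{t-1}\le r_t^2-|r_t-\hat r_t|^2+4\,\xi_t^*\Gamma_t^{-1}\xi_t .
$$

We have $\xi_t^*\Gamma_t^{-1}\xi_t\le\log(\det\Gamma_t/\det\Gamma_{t-1})$, so the last terms sum to $O(wL)$. Taking real parts and clipping cannot increase the loss, and rounding changes it negligibly. By Theorem 5(a), the candidate improves on $f$ by at least $\gamma_\beta(\tau)-O(wL)$. Item 1 follows.

**Item 2.** The squared loss on $[-1,1]$ is $1/8$-exp-concave. The weighted average therefore has regret at most $8\log(1/\pi_0)$ against an expert of prior weight $\pi_0$ [4, Sec. 3.3]. Against the baseline this is negligible, as is the rounding error. Our algorithms activate at most $2^L$ banks per layer, so the regret against each candidate is at most $12L$, including rounding.

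**Item 3.** We do not store $\Gamma_t$. We store $\xi_t$, $b_t$, the cumulative loss, and the $(p+2)\times(p+2)$ matrices $Y_a=\sum_s\xi_{a,s}z_s^\top$ and $Z=\sum_sz_sz_s^\top$. These are $O(w)$ numbers. By (2),

$$
a\bar a'\,\xi_{a,s-1}\xi_{a',s-1}^*=(\xi_{a,s}-z_s)(\xi_{a',s}-z_s)^*.
$$

Summing over $s$ gives

$$
(1-a\bar a')\sum_{s=t_0}^t\xi_{a,s}\xi_{a',s}^*=Y_a+Y_{a'}^*-Z-a\bar a'\,\xi_{a,t}\xi_{a',t}^* .
$$

Since $|1-a\bar a'|\ge1-2^{-2L/Q}\gtrsim1/n$, this recovers $\Gamma_t$.

It remains to bound the precision. All stored numbers have magnitude $2^{O(L)}$. The recursion (2) is contracting, the other statistics are sums of at most $n$ terms, and $\|\Gamma_t^{-1}\|\le4^L$. Arithmetic errors are therefore amplified by at most $2^{O(L)}$ in (3), so $O(L)$ bits per number give accuracy $\varepsilon$. Errors do not compound across layers, because each layer treats the rounded output of the previous one as its exact baseline. ∎

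*Proof of Theorem 3.* If $S$ is below a suitable constant times $L$, predict $0$. The regret is at most $T$, which is within the claimed bound. Otherwise choose a power of two $n\asymp S/L$ such that one block of data fits in $S$ bits.

The learner stores only the data of the current block of length $n$. In each round it recomputes $n$ layers on this block, starting from the baseline $0$, with all banks active. This takes $\mathrm{poly}(S)$ time.

Let $R_*=L(\lambda\Delta+1)$. If a layer's baseline has $R(f;\tau)\ge R_*$, then Theorem 5(b) gives a bank with $\gamma_\beta(\tau)\ge\lambda w(\beta)$. By Lemma 5, that layer reduces $R$ by at least $1$. Otherwise its output has $R\le R_*+1$. Since $R(0;\tau)\le n$, the last layer has $R\le R_*+1=O(dL^7)$. Summing over the $O(TL/S)$ blocks proves the theorem. ∎

## Appendix C. Proof of the Randomized Upper Bound (Thm. 1)

### C.1 Finding and retaining a useful bank

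Consider one layer with its baseline, width and block length fixed. There are $N$ banks of that width, and the set $\mathcal W_b$ of those that win block $b$ is fixed. A block is a *hit* if an active bank wins it.

After the removal step, each counter is at least twice every younger counter. Hence there are at most $\log_2T+1\le L$ residents.

**Lemma 6.** *Suppose each bank in a set $\mathcal G$ wins at least $K$ blocks, where $K$ is a positive integer and $\kappa|\mathcal G|K\ge12N$. Then the expected number of hits is at least $K/32$.*

*Proof.* Call block $b$ *crowded* if $\kappa|\mathcal W_b|>N$. A probe wins a crowded block with probability at least $1/2$. We may therefore assume that fewer than $K/4$ blocks are crowded.

In an uncrowded block, some probe wins with probability at least $\kappa|\mathcal W_b|/(2N)$. By symmetry, each $\beta\in\mathcal W_b$ is admitted with probability at least $\kappa/(2N)$. These admission events are disjoint.

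Let $\mathcal H_b$ be the set of blocks after $b$ that are won by a probe or by a resident admitted after $b$. All of these are hits. Older residents never affect younger ones, so *$\mathcal H_b$ depends only on the probes drawn after block $b$*.

For $\beta\in\mathcal W_b$, call $(\beta,b)$ *safe* if, for every $b'>b$,

$$
\#\{\text{blocks in }[b,b']\text{ won by }\beta\}\ \ge\ 2\,\big|\mathcal H_b\cap(b,b']\big|. \tag{7}
$$

If $\beta$ is admitted at $b$, the left side is its counter at $b'$. The right side is at least twice any younger counter. So a resident admitted at a safe pair is never removed.

Call $(\beta,b)$ *useful* if it is safe, $\beta\in\mathcal G$, and $b$ is uncrowded and among the first $\lceil K/2\rceil$ blocks won by $\beta$. Admitting a useful pair produces at least $K/2$ hits.

Let $W$ be the total number of hits. Each bank has at most $2W$ unsafe pairs. To see this, take its earliest unsafe block $b$ and a $b'$ that violates (7), and then repeat after $b'$. The resulting disjoint intervals cover its unsafe blocks. In each interval, its wins number less than twice the hits.

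Let $n_b$ be the number of useful pairs at block $b$. On the event $W\le K/16$, no useful pair is admitted, and

$$
\sum_bn_b\ge|\mathcal G|\Big(\frac K2-\frac K4-\frac K8\Big)=\frac{|\mathcal G|K}8 .
$$

Reveal the probes backwards in time. Given those after $b$, the useful pairs at $b$ are determined. None of them is admitted with probability at most $\exp(-\kappa n_b/(2N))$. Hence

$$
\mathbb E\prod_b\Big(\mathbf 1[\text{no useful pair is admitted at }b]\;e^{\kappa n_b/(2N)}\Big)\le1 .
$$

It follows that $\Pr(W\le K/16)\le\exp(-\kappa|\mathcal G|K/(16N))<1/2$. ∎

### C.2 Progress of a layer

Fix a competing system, and let $R_i$ be the regret of $f^i$ against it over all $T$ rounds. For now, ignore the test on $\sum_iw_i$ in Algorithm 1.

**Lemma 7.** *There are $\eta\asymp1/(\Delta L^4)$ in $(0,1)$ and $\bar R\asymp L^2\Delta T/n+L^6n/\kappa$ such that*

$$
\mathbb E[R_{i+1}\mid f^i]\le(1-\eta)R_i+\eta\bar R+1 .
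$$

*Proof.* Condition on the coins of the first $i$ layers. Since the data are fixed, this fixes $f^i$ and leaves the coins of layer $i+1$ independent. By Lemma 5, we always have $R_{i+1}\le R_i+1$. This settles the case $R_i<\bar R$, so assume $R_i\ge\bar R$.

Apply Theorem 5 to $f^i$. Call a block *heavy* for $\beta\in\mathcal A$ if $\gamma_\beta(\tau)\ge\lambda w(\beta)$. A bank wins each of its heavy blocks. Let $m_{\beta,\ell}$ count those of length $\ell$.

No block of length $1$ is heavy, because $r_t^2\le4$. Start with the blocks of length $n$, and halve heavy blocks until none remain. This partitions the horizon into at most $2T/n+\sum_\ell m_{\beta,\ell}$ blocks that are not heavy for $\beta$. Since $\gamma_\beta$ is additive, Theorem 5(b) gives

$$
\frac{R_i}L-1\le\sum_{\beta\in\mathcal A}\lambda w(\beta)\Big(\frac{2T}n+\sum_\ell m_{\beta,\ell}\Big).
$$

With a large enough constant in $\bar R$, it follows that

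$$
\sum_{\beta,\ell}w(\beta)\,m_{\beta,\ell}\ge\frac{R_i}{2\lambda L}.
$$

There are at most $L$ block lengths. Pairs with $m_{\beta,\ell}<R_i/(4\lambda L^2\Delta)$ therefore contribute at most $R_i/(4\lambda L)$. Group the other pairs by the width $w$, the length $\ell$, and the power of two $K$ with $K\le m_{\beta,\ell}<2K$. There are at most $L^3$ groups. So some triple $(w,\ell,K)$ has a set of banks $\mathcal G$ with

$$
|\mathcal G|Kw\gtrsim\frac{R_i}{L^5},\qquad K\gtrsim\frac{R_i}{\Delta L^3}.
$$

Since $N_w\le256Ln/w$, the second term of $\bar R$ ensures $\kappa|\mathcal G|K\ge12N_w$.

Layer $i+1$ draws this pair $(w,\ell)$ with probability at least $1/(2wL)$. In that case it has at least $K/32$ hits in expectation, by Lemma 6. Each hit reduces the loss by at least $w$. Therefore

$$
\mathbb E[R_{i+1}\mid f^i]\le R_i+1-\frac1{2wL}\cdot\frac{wK}{32}\le(1-\eta)R_i+1 .\qquad∎
$$

### C.3 Choice of parameters

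Take $\Lambda=\lceil L/\eta\rceil\asymp\Delta L^5$. Since $R_0\le T$, iterating Lemma 7 gives

$$
\mathbb ER_\Lambda\le1+\bar R+1/\eta.
$$

The data are fixed and the bound holds for each competing system, so it bounds the expected regret.

The widths $w_i$ are independent, lie in $[1,\Delta]$, and have mean at most $L$. A Chernoff bound gives

$$
\Pr\Big(\sum_iw_i>2\Lambda L\Big)\le e^{-\Lambda L/(3\Delta)}\le\frac1T.
$$

Predicting $0$ on this event adds at most $1$ to the expected loss.

Outside this event, suppose $\kappa\ge L$. Layer $i$ has at most $2\kappa$ active banks. It uses $O(\kappa w_iL)$ bits, including their names and counters. The total is $O(\kappa\Lambda L^2)=O(\kappa dL^{12})$.

By the hypothesis on $S$, we can choose $\kappa\asymp S/(dL^{12})$ so that $\kappa\ge L$ and the total is at most $S$. The time per round is $\mathrm{poly}(S)$ by Lemma 5. Finally, let $n$ be the largest power of two not exceeding $\sqrt{TS}\le T$. Then

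$$
\bar R+\frac1\eta\lesssim\frac{dL^7T}{n}+\frac{dL^{18}n}{S}+dL^9\lesssim dL^{18}\sqrt{\frac TS}.\qquad∎
$$

## Appendix D. Proof of the Randomized Lower Bound (Thm. 2)

Define the *gain* of predictions $\hat y$ as $\sum_t(2y_t\hat y_t-\hat y_t^2)$. Regret is the gain of the best system minus that of the learner. We construct random data, so it suffices to treat each fixed value of the learner's coins.

For $n=2N+1$, the sequences

$$
\phi_j(t)=\sqrt{2/n}\,\cos(2\pi jt/n),\qquad 1\le j\le N,
$$

are orthonormal over each period. Put $k=\lfloor d/2\rfloor$, and suppose $k\le N$. A combination of at most $k$ of them, with coefficients of modulus at most $1$, is the output of a system in $\mathcal L(d,\sqrt d)$. Indeed, take $A$ block diagonal with planar rotations, $B=D=0$, $\|C\|=1$ and $\|x_1\|\le k\sqrt{2/n}\le\sqrt d$.

We use two standard facts. First, standard Gaussians with correlation $c$ have signs with correlation $(2/\pi)\arcsin c$. Since $c\arcsin c\ge c^2$, a vector $Z\sim\mathcal N(0,\mathrm{Id}_n)$ satisfies

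$$
\mathbb E\big[\operatorname{sign}\langle Z,\phi_j\rangle\,\langle\operatorname{sign}Z,\phi_j\rangle\big]\ge2/\pi. \tag{8}
$$

Second, let $y$ be a period of $\pm1$ outputs, and let $\sigma$ be the learner's state at its start. Completing the square, and then using Pinsker's inequality and the chain rule, gives

$$
\mathbb E[\text{gain in the period}]\le\sum_t\mathbb E\big(\mathbb E[y_t\mid\sigma,y_{<t}]\big)^2\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y\mid\sigma)\,\|\,\mathrm{Unif}\big). \tag{9}
$$

**The case $S\le d/4$.** Repeat a uniformly random string of $d$ signs. A cyclic shift with $\|x_1\|=\sqrt d$ predicts it exactly. The right side of (9) is $2I(y;\sigma)\le2S\le d/2$. The learner therefore loses at least $d/2$ in each full period, and at least $T/4$ in total.

**The instance for $S\ge d$.** Let $m=\lceil\sqrt{T/S}/60\rceil$, and let $N$ be the largest integer with $m(2N+1)\le T$. If $m\ge2$, then $m<\sqrt{T/S}/30$ and $N>15\sqrt{TS}-3/2$. If $m=1$, then $N\ge49d$. In both cases,

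$$
N\ge800(m-1)S,\qquad n\ge100,\qquad\alpha:=k/N\le1/2 .
$$

Draw $V_1,\dots,V_N$ independently, each equal to $+1$ or $-1$ with probability $\alpha/2$ and to $0$ otherwise. Extend the $\phi_j$ to an orthonormal basis of $\mathbb R^n$, and set $V_j=0$ for $j>N$.

Given $V$, generate $m$ independent periods as follows. Draw independent $X_1,\dots,X_n$, where $X_j$ has density $1+\frac12V_j\operatorname{sign}(x)$ with respect to $\mathcal N(0,1)$. Output $y=\operatorname{sign}(\sum_jX_j\phi_j)$. In the fewer than $2m$ remaining rounds, set $y_t=0$.

**Gain of the competing system.** Let $U$ consist of the first $\min(k,|\operatorname{supp}V|)$ indices in the support of $V$, and take $g=\frac1\pi\sum_{j\in U}V_j\phi_j$. The support size has mean $k$ and variance at most $k$, so $\mathbb E|U|\ge k-\sqrt k/2\ge k/2$.

Condition on the support. In any one period, $X$ is then standard Gaussian, and $\mathbb E[V_j\mid X]=\frac12\operatorname{sign}X_j$ for $j\in U$. By (8), $\mathbb E\langle y,V_j\phi_j\rangle\ge1/\pi$. The expected gain per period is thus at least $\mathbb E|U|/\pi^2\ge k/20$. The remaining rounds cost at most $4mk/(\pi^2n)\le mk/200$ in expectation.

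**Information in the memory.** Let $P_v$ be the law, given $V=v$, of the states $\sigma^{1},\dots,\sigma^{m}$ at the starts of the periods. Suppose $v_j=0$. Changing $v_j$ to $\pm1$ multiplies the probability of the transition from $\sigma^b$ to $\sigma^{b+1}$ by $1\pm\mu_{bj}/2$. Here $\mu_{bj}$ is the conditional mean, under $v$, of $\operatorname{sign}X_j$ in period $b$ given these two states.

We have $\mathbb E_v\mu_{bj}=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. The chain rule gives

$$
\mathrm{KL}(P_v\,\|\,P_{v\pm e_j})\le\frac14\sum_{b<m}\mathbb E_v\mu_{bj}^2 .
$$

Under $v$, the signs of the $X_j$ with $v_j=0$ are uniform, mutually independent, and independent of $\sigma^b$. Pinsker's inequality and superadditivity of mutual information give

$$
\sum_{j:v_j=0}\mathbb E_v\mu_{bj}^2\le2\sum_{j:v_j=0}I_v(\operatorname{sign}X_j;\sigma^{b+1}\mid\sigma^b)\le2S.
$$

Write $P^0_j,P^+_j,P^-_j$ for the laws of the states given the other coordinates $V_{-j}$ and $V_j=0,+1,-1$. Average over $v$ and use $\Pr(V_j=0)\ge1/2$. For each sign we get $\sum_{j\le N}\mathbb E\,\mathrm{KL}(P_j^0\|P_j^\pm)\le(m-1)S$. The triangle inequality, Pinsker's inequality and Cauchy–Schwarz then give

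$$
\sum_{j\le N}\mathbb E\,\mathrm{TV}(P_j^+,P_j^-)\le2\sqrt{N(m-1)S/2}\le N/20. \tag{10}
$$

**Gain of the learner.** Fix a period with initial state $\sigma$, and put $\hat v_j=\mathbb E[V_j\mid\sigma,V_{-j}]$. Given $\sigma$, $V_{-j}$ and $X_{<j}$, the variable $X_j$ has density $1+\frac12\hat v_j\operatorname{sign}(x)$. Its KL divergence from $\mathcal N(0,1)$ is at most its $\chi^2$-divergence, which is $\hat v_j^2/4$.

A standard Gaussian $X$ produces a uniform $y$. So (9), data processing, the chain rule and convexity of KL bound the expected gain by

$$
2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid\sigma)\,\|\,\mathcal N(0,\mathrm{Id})\big)\le\frac12\sum_{j\le N}\mathbb E\hat v_j^2 .
$$

Since $|\hat v_j|\le1$, we have $\mathbb E\hat v_j^2=\mathbb E[V_j\hat v_j]\le\alpha\,\mathbb E\,\mathrm{TV}(P_j^+,P_j^-)$. By (10), the gain per period is at most $\alpha N/40=k/40$. The learner gains nothing in the remaining rounds.

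The expected regret is therefore at least $mk\left(\frac1{20}-\frac1{200}-\frac1{40}\right)=mk/50$. ∎

## Appendix E. Proof of the Deterministic Lower Bound (Thm. 4)

Keep the notation $k$ and $\phi_j$ of Appendix D. Let $N$ be the least multiple of $k$ that is at least $10^4S$, and let $n=2N+1\le3\cdot10^4S$. If $T<n$, the bound $k/50$ from Theorem 2 suffices. Otherwise use $m=\lfloor T/n\rfloor$ periods, followed by zero outputs.

**Fixing the learner's states.** We choose states $\sigma^1,\sigma^2,\dots$ and sets $\mathcal C_b\subseteq\{\pm1\}^n$ inductively, starting from the learner's initial state. Run the learner in period $b$ from $\sigma^b$, on uniformly random signs. Since $e^{-x^2/2}\cosh x\le1$, its gain satisfies $\mathbb E\exp(\text{gain}/2)\le1$. The gain is thus at most $1/100$ with probability at least $1-e^{-1/200}\ge2^{-8}$.

By the pigeonhole principle, there is a set $\mathcal C_b$ of density at least $2^{-S-8}$ on which the gain is at most $1/100$ and the final state is constant. Call that state $\sigma^{b+1}$. On every sequence in $\mathcal C_1\times\dots\times\mathcal C_m$, the learner's total gain is at most $m/100$.

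**Planting the oscillations.** Draw $Z\sim\mathcal N(0,\mathrm{Id}_n)$ and put

$$
v=\sum_{j\le N}\operatorname{sign}\langle Z,\phi_j\rangle\,\phi_j.
$$

Then $\|v\|=\sqrt N$, and $\mathbb E\langle\operatorname{sign}Z,v\rangle\ge2N/\pi$ by (8).

Let $\delta_b$ be the Hamming distance from $\operatorname{sign}Z$ to $\mathcal C_b$. The bounded differences inequality gives

$$
2^{-S-8}\le\Pr(\delta_b=0)\le\exp\big(-2(\mathbb E\delta_b)^2/n\big).
$$

As $S\ge2$ and $n\le3N$, we get $\mathbb E\delta_b\le\sqrt{6NS}$. Replacing $\operatorname{sign}Z$ by its nearest point in $\mathcal C_b$ shows that

$$
\mathbb E\max_{y\in\mathcal C_b}\langle y,v\rangle\ge\frac{2N}\pi-2\sqrt N\,(6NS)^{1/4}\ge\frac N\pi .
$$

Fix a value of $v$ for which these maxima, summed over $b$, are at least $mN/\pi$. Partition its $N$ frequencies into groups $U$ of size $k$, and write $v=\sum_Uv_U$. The maximum of a sum is at most the sum of the maxima. So some group satisfies

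$$
\sum_{b=1}^m\max_{y\in\mathcal C_b}\langle y,v_U\rangle\ge\frac{mk}\pi .
$$

Use these maximizers as the outputs, and let $g=v_U/(2\pi)$, extended periodically. Including the final incomplete period, its gain is at least

$$
\frac{mk}{\pi^2}-\frac{(m+1)k}{4\pi^2}\ge\frac{mk}{20}.
$$

The regret is at least $mk/20-m/100\ge mk/25\gtrsim dT/S$. ∎
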